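# The cost of removing the margins: minimax error of the demixing estimate in rank based Independent Component Analysis - Technical Report

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to a logarithmic factor, how accurately a mixture of $d\ge3$ bounded independent sources can be demixed when every channel has passed through an unknown increasing distortion. If the source densities jump at the ends of their supports, the minimax squared error of the demixing matrix is $N^{-5/3}$, where $N$ is the sample size. This lies strictly between the order $N^{-2}$ of fitting bounding hyperplanes to undistorted data and the order $N^{-1}$ of regular models. If the densities vanish to order $\alpha\in[0,1)$, the exponent is $(5-\alpha)/(3+\alpha)$. The upper bound is attained from the ranks alone, with unknown source densities and no starting value. The lower bound holds even if the densities are known and only one channel is distorted. For $d=2$ the improvement over $N^{-1}$ can fail.**

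***Index Terms*—independent component analysis, post-nonlinear mixture, copula, ranks, minimax rate**

## I. Introduction

Let $S$ be a vector of $d$ independent sources and $A$ an invertible matrix. Suppose that we record $N$ independent copies of
$$Y=(g_1(X_1),\dots,g_d(X_d)),\qquad X=AS,$$
where the functions $g_k$ are strictly increasing and otherwise unknown. Recovering the demixing matrix $W=A^{-1}$ is the problem of post-nonlinear Independent Component Analysis (ICA) [3]. The distortions leave the ranks within each channel intact, so this is also the problem of ICA after the margins have been removed. At best, $W$ is determined up to the order of its rows and the scales of its rows and columns.

Pitschel's geometric algorithm [1] removes the margins and then fits bounding hyperplanes. His report [2] bounds the expected squared error of the fit by $\mathcal O(N^{-2+2\beta})$ for every $\beta\in(0,1)$, far below the order $N^{-1}$ of regular ICA [4]. That analysis treats unmixed input, and it leaves out the removal of the margins in the expectation that this step can be handled separately. We ask how much of the speed of the geometric approach survives when the channels are mixed and their margins are unknown.

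Suppose that the source densities behave like (distance to the endpoint)$^\alpha$, with $0\le\alpha<1$, and put
$$\gamma=\frac{5-\alpha}{2(3+\alpha)}.$$
For $d\ge3$ and generic mixing matrices, we show that the minimax squared error lies between $cN^{-2\gamma}$ and $C(\log N/N)^{2\gamma}$ (Theorems III.2 and III.5). The classical exponent for locating such an endpoint is $1/(1+\alpha)$ [5], and
$$\tfrac12<\gamma<\tfrac1{1+\alpha}.$$
Thus unknown margins cost a power of $N$ throughout this range, yet estimation always remains faster than $N^{-1/2}$. For uniform sources, $\gamma=5/6$.

Identifiability of post-nonlinear mixtures is studied in [3] [6]. The idea of identifying them by straightening the faces of the support is due to [7], see also [8]. Finite sample bounds for a different model, with sources on a simplex, are given in [9]. We know of no earlier minimax rate for post-nonlinear ICA. The efficiency theory of ranks in copula models [10] [11] concerns regular families and the rate $N^{-1/2}$.

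The closest rates come from boundary estimation. A linear functional of a boundary curve of smoothness $s$ can be estimated at rate $N^{-(s+1/2)/(s+1)}$, by counting the points near a preliminary boundary [12] [13]. We borrow this counting idea, and $5/6$ is the value of that exponent at $s=2$. Here, however, the observed boundary has no smoothness, and the latent boundary is exactly flat. The exponent is produced by the fluctuations of the ranks, and it does not depend on $d$.

Section II describes the model and the estimator. Section III proves the lower and the upper bound, and Section IV concludes. Three technical steps are placed in the appendix.

## II. Model, algorithm and relation to the statements

Fix $d\ge3$, $\alpha\in[0,1)$ and $L>1$, and let $r=\lceil 2/(1-\alpha)\rceil$. The class $\Theta$ consists of all $\theta=(A,f_1,\dots,f_d)$ with the following properties.

- The rows of $A$ have unit $\ell^1$-norm, and all entries of $A$ and of $W=A^{-1}=(w_{jk})$ have modulus in $[1/L,L]$.
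- The source $S_j$ has density $f_j(s)=(1-s^2)^\alpha b_j(s)$ on $(-1,1)$. Here $b_j\ge1/L$, and $b_j,\dots,b_j^{(r-1)}$ are bounded by $L$ and $L$-Lipschitz.

The row normalization is absorbed by the $g_k$. Hence any matrix is covered, for large $L$, if neither it nor its inverse has a zero entry. The class is compact when the $b_j$ carry the supremum norm. The estimator may depend on $d,\alpha,L$ only.

To remove the indeterminacies, put
$$[W]_{jk}=\frac{w_{jk}\,w_{11}}{w_{j1}\,w_{1k}},\qquad \Delta(\hat W,W)=\min_\pi\|\hat W-[\pi W]\|_F,$$
where $\pi$ runs over the row permutations. Let $F_k$ be the distribution function of $X_k$, and let $Q_k=F_k^{-1}$ and $U_k=F_k(X_k)$. The law of $U$ is the copula of $\theta$.

The estimator has three stages. It picks a reference model $\theta^0$ from a finite list. It then fits small patches of the facets of the support. Finally it compares the fits of different facets. We describe the second stage here, and the other two in the proof of Theorem III.5.

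*Patches.* The support of $X$ is a parallelepiped with facets $\{\sigma w_j^Tx=1\}$, where $\sigma=\pm1$ and $w_j^T$ is a row of $W$. Let $E_k=\{\sum_j\pm A_{kj}\}$ if $\alpha>0$, and $E_k=\emptyset$ if $\alpha=0$. Call $x$ *regular* if it lies in the relative interior of a facet and $x_k\notin E_k$ for all $k$.

Let $x^0$ be a regular point on the facet $(j,\sigma)$ of $\theta^0$. Define
$$z^\theta_k(u)=-\sigma w_{jk}\,(Q_k(u)-x^0_k)+(1-\sigma w_j^Tx^0)/d,$$
so that $\sum_kz^\theta_k(U_k)=1-\sigma S_j$. Write $z^0=z^{\theta^0}$. Take $\tau>0$ so small that the box $\{|w^0_{jk}(x_k-x^0_k)|\le3\tau\ \forall k\}$ lies in $(-1,1)^d$ and avoids both the other facet hyperplanes and the sets $E_k$ of $\theta^0$. Choose half-open intervals $J_k$ with dyadic endpoints such that the endpoints of $z^0_k(J_k)$ are within $\tau/20$ of $\pm\tau$. We call $J=\prod_kJ_k$ a *patch*.

Let $V_\ell$ be the space of tuples $a=(a_1,\dots,a_d)$ in which $a_k$ is a polynomial of degree less than $r$ on each dyadic cell of length $\ell$ in $J_k$. As a basis we take the Legendre polynomials $B$ of the cells, normalized by $\int B^2dv=\ell$. If $B$ belongs to coordinate $k$, then $B(v)$ means $B(v_k)$.

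Let $\phi_1$ be $-1$ on the left half and $+1$ on the right half of $J_1$, and let $\phi_k=1$ on $J_k$ for $k\ge2$. Regard $\phi_k$ as a tuple whose other entries vanish. The functionals $\Gamma_k(a)=\int\phi_ka_k\,dv$ will fix the scale and the offsets of the fit.

*The kernel.* Let $\kappa$ be the linear combination of the functions $(i-x)_+^{2-\alpha}$, $i=1,\dots,4$, that satisfies
$$\int_0^\infty\kappa(x+y)\,y^\alpha\,dy=x\qquad(x\le1).\tag{1}$$
It exists because the integral maps these functions to nonzero multiples of $(i-x)_+^3$, and the four cubics $(i-x)^3$ span all cubics. The kernel is bounded and Lipschitz on $[-1,\infty)$, and it vanishes on $[4,\infty)$.

*The iteration.* Put
$$t_*=\Big(\frac{\log N}N\Big)^{\frac2{3+\alpha}},\qquad \ell_*=\Big(\frac{\log N}N\Big)^{\frac{1-\alpha}{3+\alpha}}.$$
Constants $\eta>0$ and $\lambda,K>1$ are chosen in Section III. Let $t_m=K\lambda^mt_*$, and let $M$ be the largest index with $t_M\le1/K$. Let $\ell_m$ be the largest power of two not exceeding $\max(\ell_*,t_m^{2/3})$.

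Let $G_k$ be the empirical distribution function of the values $U_{ik}$, $i\le N/2$. The numbers $R_{ik}=G_k(U_{ik})$ can be computed from the ranks of the data. From the second half of the sample, take disjoint batches of sizes $N_m=\lfloor N/(4m^2)\rfloor$, $m=1,\dots,M$.

Start from the $L^2(dv)$-projection $a^{(M)}$ of $z^0$ on $V_{\ell_M}$. For $m=M,\dots,1$, set
$$a^{(m-1)}=a^{(m)}-\eta\Big(D_m(a^{(m)})+\sum_k\Gamma_k(a^{(m)}-z^0)\,\phi_k\Big),\tag{2}$$
$$D_m(a)=\frac1{N_m\ell_mt_m^\alpha}\sum_{\substack{i\in\text{batch }m\\R_i\in J}}\kappa\Big(\frac{\sum_ka_k(R_{ik})}{t_m}\Big)\sum_BB(R_i)\,B,$$
where $B$ runs over the basis of $V_{\ell_m}$. The surface $\sum_ka_k=0$ is the current estimate of the facet. By (1), a weighted count of the points near this surface responds linearly to its displacement.

The following calculation explains the scales, though the proofs do not rely on it. Within a cell of length $\ell$, ranks locate points relative to each other with accuracy $t=\sqrt{\ell/N}$. A facet is seen at that accuracy when $N\ell t^{1+\alpha}\approx1$. Averaging over $1/\ell$ cells then gives the error $t\sqrt\ell=N^{-\gamma}$.

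## III. Main results

The letters $c,C$ denote positive constants that do not depend on $N$. For tuples of functions, $\|\cdot\|$ is the supremum norm, and for operators it is the corresponding operator norm.

We begin with the lower bound. Fix $\theta\in\Theta$. Let $\mathrm E_\delta$ refer to a sample $X_1,\dots,X_N$ with the same source densities and with mixing matrix $A_\delta=(\mathrm{Id}+\delta e_1e_2^T)A$.

**Lemma III.1.** Let $\Psi\in[0,1]$ be a function of the ranks in the first channel and of the values in all other channels. Then, for all sufficiently small $|\delta|$,
$$|\mathrm E_\delta\Psi-\mathrm E_0\Psi|\le C|\delta|N^\gamma .$$

**Proof** Increasing $\delta$ moves $X_{i1}$ with velocity $X_{i2}$. We subtract a sample dependent motion that preserves the ranks and cancels this velocity at the boundary. We then bound the information in the motion that remains.

*Step 1: smoothing.* With $s=Wx$, let $y(x)=(\sum_j(1-s_j^2)^{-1})^{-1}$. This function is Lipschitz on the support and comparable to $\min_j(1-|s_j|)$. Given any one source, the first channel has a bounded density. Hence, with $y_i=y(X_i)$,
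$$P(|X_{i1}-\xi|\le s,\ y_i\le s')\le Cs\,s'^{\,1+\alpha}\qquad\text{for all }\xi\text{ and all }s,s'>0.\tag{3}$$
Replace the density $p$ of one observation by $p_\epsilon\propto p\,e^{-\epsilon/y}$. For small $\epsilon$ we have
$$p_\epsilon\le2p,\qquad p_\epsilon\,|\partial_{x_1}^2\log p_\epsilon|\le Cp/y^2 .$$
The density $p_\epsilon$ vanishes to infinite order at the boundary, which justifies the integrations by parts below. It tends to $p$ in $L^1$. It therefore suffices to bound $\frac d{d\delta}\mathrm E_\delta\Psi$ for the smoothed model, uniformly in $\epsilon$. We do so at $\delta=0$. The same argument, with uniform constants, applies with $A_\delta$ in place of $A$.

*Step 2: a motion that preserves ranks.* Put $h=N^{-2/(3+\alpha)}$ and $\ell=N^{-(1-\alpha)/(3+\alpha)}$, so that $h\le\ell$ and $N\ell h^{1+\alpha}=1$. We use inverse distance interpolation [14]. Let
$$\varrho_j(\xi)=\sqrt{\frac{y_j^2}{h^2}+\frac{(\xi-X_{j1})^2}{\ell^2}},\qquad \Phi(\varrho)=\frac{(1-\varrho)_+^3}{\varrho},$$
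$$v(\xi)=\frac{\sum_jX_{j2}\,\Phi(\varrho_j(\xi))}{1+\sum_j\Phi(\varrho_j(\xi))},\qquad V_i=X_{i2}-v(X_{i1}).$$
Write $\partial_i=\partial/\partial X_{i1}$, and let $q$ be the joint density of the sample. The vector field $(v(X_{i1}))_{i\le N}$ is tangent to every hyperplane $\{X_{i1}=X_{j1}\}$. The divergence theorem, applied to each region of constant ranks, gives $\int\Psi\sum_i\partial_i(v(X_{i1})q)=0$. Therefore
$$\frac d{d\delta}\mathrm E_\delta\Psi=-\int\Psi\sum_i\partial_i(X_{i2}q)=-\mathrm E(\Psi Z),\qquad Z=\frac1q\sum_i\partial_i(V_iq).$$
Two integrations by parts give the usual identity for the variance of a divergence:
$$\mathrm EZ^2=\mathrm E\sum_{i,j}\partial_iV_j\,\partial_jV_i-\mathrm E\sum_iV_i^2\,\partial_i^2\log q.\tag{4}$$

*Step 3: pointwise bounds.* Fix $i$ and write $\varrho_{ij}=\varrho_j(X_{i1})$, so that $\varrho_{ii}=y_i/h$. Let $n_i$ be the number of indices $j$ with $\varrho_{ij}<1$. Let $\sigma_i$ be the second smallest of the $\varrho_{ij}$, capped at $1$. Put
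$$\Lambda_i=(1+n_i)/\sigma_i,\qquad \Omega=1+\sum_j\Phi(\varrho_{ij}).$$
For every $j$ we have $\Omega\ge c/\varrho_{ij}$ and
$$|X_{j2}-v(X_{i1})|\le2(\Omega-\Phi(\varrho_{ij}))/\Omega .\tag{5}$$
Since $|\Phi'(\varrho)|\le C\varrho^{-2}1\{\varrho<1\}$, it follows that
$$\Big|\frac{\partial V_i}{\partial\varrho_{ij}}\Big|\le C\,\frac{\Omega-\Phi(\varrho_{ij})}{\varrho_{ij}^2\,\Omega^2}\,1\{\varrho_{ij}<1\}.$$
For the index with the smallest $\varrho_{ij}$, this is at most $C(\Omega-\Phi(\varrho_{ij}))\le C\Lambda_i$. For any other index it is at most $C/\varrho_{ij}\le C/\sigma_i$. Thus $\sum_j|\partial V_i/\partial\varrho_{ij}|\le C\Lambda_i$, and so
$$|\partial_iV_i|\le C\Lambda_i\big(\ell^{-1}+h^{-1}1\{y_i<h\}\big),\qquad\sum_{j\ne i}|\partial_jV_i|\le C\Lambda_i/h .$$
We also have $|V_i|\le\min(2,\,C\Lambda_iy_i/h)$. This follows from (5) if $\varrho_{ii}$ is the smallest distance, and from $\sigma_i\le\varrho_{ii}$ otherwise.

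For $i\ne j$, the product $\partial_iV_j\,\partial_jV_i$ vanishes unless both $y_i$ and $y_j$ are below $h$. In that case we bound it by the mean of the two squares. Now (4) gives
$$\mathrm EZ^2\le CN\int\Big[\mathrm E(\Lambda_1^2\mid X_1=x)\Big(\frac1{\ell^2}+\frac{1\{y<h\}}{h^2}\Big)+\frac{1\{y\ge h\}}{y^2}\Big]p(x)\,dx.\tag{6}$$

*Step 4: expectation.* By (3), $P(\varrho_{1j}\le s\mid X_1)\le Cs^2/N$ for $j\ne1$ and $s\le1$. So $n_1$ has bounded conditional moments of every order. Moreover, for $s<1$,
$$P(\sigma_1\le s\mid X_1)\le Cs^4+Cs^2\,1\{y_1\le hs\}.$$
This yields $\mathrm E(\sigma_1^{-3}\mid X_1)\le C(1+h/y_1)$. By Hölder's inequality, $\mathrm E(\Lambda_1^2\mid X_1)\le C(1+h/y_1)^{2/3}$. Insert this in (6), and use $P(y_1\le s)\le Cs^{1+\alpha}$ and $\alpha<1$. The result is
$$\mathrm EZ^2\le CN(\ell^{-2}+h^{\alpha-1})=2CN^{2\gamma}.$$
The Cauchy-Schwarz inequality completes the proof. □

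The lemma extends to estimators that use more than the ranks. The reduction is a Ramsey argument of the kind used in [15].

**Theorem III.2.** Let $\theta\in\Theta$ satisfy the bounds on the matrix entries strictly. There is $c>0$ such that, for all large $N$ and every estimator $\hat W(Y_1,\dots,Y_N)$,
$$\sup_{\theta'\in\Theta,\ g}\mathrm E_{\theta',g}\,\Delta(\hat W,W')^2\ge cN^{-2\gamma}.$$
This remains true if the supremum is restricted to the source densities of $\theta$, to mixing matrices within $\mathcal O(N^{-\gamma})$ of $A$, and to $g_2=\dots=g_d=\mathrm{id}$.

**Proof** Take $\delta=c_0N^{-\gamma}$, with $c_0$ so small that the bound of Lemma III.1 is at most $1/4$. After its first row is rescaled, which $g_1$ absorbs, $A_\delta$ is admissible in $\Theta$.

Let $W_\delta=A_\delta^{-1}$ and $\chi_j=w_{j2}/w_{j1}$. Then $[W_\delta]_{j2}=(\chi_j-\delta)/(\chi_1-\delta)$. The $\chi_j$ are not all equal, because $W$ is invertible. Hence $[\pi W_\delta]$ has a nonzero derivative at $\delta=0$ for every $\pi$. For large $N$, the finite sets $\{[\pi W]\}$ and $\{[\pi W_\delta]\}$ are therefore at distance at least $c\delta$.

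Let $\Psi$ indicate that $\hat W$ is closer to the second set. It suffices to find $g_1$ for which the expectations of $\Psi$ in the two models differ by at most $1/2$. In one of the models, $\hat W$ then has error at least $c\delta/2$ with probability at least $1/4$.

Cut $[-2,2)$ into $n$ equal cells. Average both densities over each cell in the first coordinate. For large $n$ this changes the two sample laws arbitrarily little in total variation, and the $N$ cell indices are distinct with probability close to one. After averaging, the relative positions $\upsilon_i\in[0,1)$ within the cells are uniform and independent of everything else.

For a set $\mathbf k=\{k_1<\dots<k_N\}\subset\mathbb N$, define $\Psi_{\mathbf k}$ as follows. In the first channel, give the observation of rank $i$ the value $k_i$ plus an independent uniform variable on $[0,1)$. Apply $\Psi$, and average over the uniform variables. Lemma III.1 applies to every $\Psi_{\mathbf k}$.

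For each of the two averaged models and each assignment of distinct cells to the observations, integrate $\Psi_{\mathbf k}$ over the event that this assignment occurs. Colour $\mathbf k$ by these finitely many numbers, rounded to precision $n^{-N-1}$. By Ramsey's theorem there are integers $k'_1<\dots<k'_n$ all of whose $N$-subsets have the same colour.

Let $g_1$ map the $m$-th cell affinely onto $[k'_m,k'_m+1)$, and fix one $N$-subset $\mathbf k$ of these integers. In both models, the expectation of $\Psi$ under $g_1$ differs from that of $\Psi_{\mathbf k}$ by $o(1)$ as $n\to\infty$. A large $n$ gives the required $g_1$. □

We now turn to the upper bound. Fix $\theta^0$ and a patch. All constants below are uniform for $\theta$ in a small neighbourhood of $\theta^0$ and for large $N$.

Put $\omega(s)=\sqrt{s\log N/N}+\log N/N$. Bernstein's inequality and a union bound over a grid show that, with probability at least $1-N^{-2}$,
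$$|G_k(u)-G_k(u')-(u-u')|\le C\omega(|u-u'|)\qquad\text{for all }k,u,u'.\tag{7}$$
We condition on a first half of the sample that satisfies (7). The scales obey
$$t_*\le\ell_*^2,\quad \ell_*^r+\omega(\ell_*)\le3t_*,\quad N\ell_*t_*^{1+\alpha}=\log N,\quad t_*^2\ell_*=t_*^{1-\alpha}\frac{\log N}N=\Big(\frac{\log N}N\Big)^{2\gamma}.\tag{8}$$

We identify $a\in V_\ell$ with the tuple $(a_k\circ G_k)_k$ on the intervals $I_k=G_k^{-1}(J_k)$, and we identify cells with their preimages. Integrals $dv$ still refer to the polynomials themselves. Let $\langle e,e'\rangle=\sum_k\int_{I_k}e_ke'_k\,du$. Let $\Pi_\ell$ be the orthogonal projection on $V_\ell$, and let $\tilde\Pi_\ell e=\ell^{-1}\sum_B\langle B,e\rangle B$. Their approximation properties are collected in Proposition B.1.

The target of the iteration is $z_k=\mu z_k^\theta+c_k$. The numbers $\mu$ and $c_k$ are fixed by
$$\sum_kc_k=0,\qquad\Gamma_k(\Pi_{\ell_0}z)=\Gamma_k(z^0)\quad(k=1,\dots,d).$$
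The equation for $k=1$ determines $\mu$, since $\int\phi_1dv=0$ and $\Gamma_1(z^0)\ne0$. The others determine the $c_k$. By Proposition B.1, $\mu\to1$ and $c_k\to0$ as $\theta\to\theta^0$ and $N\to\infty$.

From now on, write $y(u)=\sum_kz_k(u_k)$. By Proposition A.1, the following holds on a fixed neighbourhood of the box $I=\prod_kI_k$. The $z_k$ have $r$ bounded derivatives, and $|z_k'|\ge c$. The density of $U$ is $1\{y>0\}\,y^\alpha\beta(u)$, where $\beta$ is Lipschitz and lies between two positive constants.

Let $\nu$ be the measure $\beta\,du_{\setminus l}/|z_l'|$ on the surface $\{y=0\}\cap I$. Here $u_{\setminus l}$ omits coordinate $l$, and the measure does not depend on $l$. Define operators $H_0$ and $H$ by
$$\langle e,H_0e'\rangle=\int\Big(\sum_ke_k\Big)\Big(\sum_ke'_k\Big)d\nu,\qquad He=H_0e+\sum_k\langle\phi_k,e\rangle\phi_k .$$

**Lemma III.3.** Write $t=t_m$ and $\ell=\ell_m$, with $K$ large. If $a\in V_\ell$ and $\|a-z\|\le t/d$, then
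$$\|\mathrm ED_m(a)-H_0(a-\Pi_\ell z)\|\le C\big(t\ell+t^2/\ell+\omega(t)\big).$$

**Proof** By (8) and the definition of $\ell_m$,
$$t/\ell\le2K^{-1/3},\qquad \ell^r+\omega(\ell)\le3\max(t_*,t^{4/3})\le3K^{-1/3}t.\tag{9}$$
Put $e=a-z$, $\varepsilon(u)=\sum_ke_k(u_k)$ and $\vartheta=t\ell+t^2/\ell+\omega(t)$. Let $B$ belong to coordinate $k$. Its coefficient in $\mathrm ED_m(a)$, multiplied by $\ell$, is
$$t^{-\alpha}\int_{I\cap\{y>0\}}B(u_k)\,\kappa\Big(\frac{y+\varepsilon}t\Big)\,y^\alpha\beta\,du .$$
Only $y\le5t$ contributes. Choose $l\ne k$ and use $(u_{\setminus l},y)$ as coordinates. In $\varepsilon$, in $\beta/|z_l'|$ and in the indicator of $I$, replace $u_l$ by its value $u_l^\circ$ at $y=0$. By (1), the integral then becomes exactly $\int B\varepsilon\,d\nu=\langle B,H_0e\rangle$.

It remains to bound the effect of this replacement. We have $|u_l-u_l^\circ|\le Ct$. Suppose first that $u_l^\circ$ is farther than $Ct$ from all cell endpoints. Then the indicator is unchanged, $\beta/|z_l'|$ changes by $\mathcal O(t)$, and $\varepsilon$ changes by $\mathcal O(\vartheta)$ by Proposition B.1(iii). Since $\kappa$ is Lipschitz, the integral over $y$, including the factor $t^{-\alpha}$, changes by $\mathcal O(\vartheta)$. The support of $B$ has length $\mathcal O(\ell)$, so these points contribute $\mathcal O(\ell\vartheta)$.

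The value $u_l^\circ$ is a bi-Lipschitz function of any third coordinate, and there are $\mathcal O(1/\ell)$ endpoints. So the remaining points $u_{\setminus l}$ in the support of $B$ have measure $\mathcal O(\ell\cdot t/\ell)$. There both integrals over $y$ are $\mathcal O(t)$, and the contribution is again $\mathcal O(\ell\vartheta)$.

This proves $\|\mathrm ED_m(a)-\tilde\Pi_\ell H_0e\|\le C\vartheta$. By Propositions B.1(i) and C.1(i), $\tilde\Pi_\ell H_0e$ is within $C\vartheta$ of $H_0\Pi_\ell e=H_0(a-\Pi_\ell z)$. □

Take $\eta$ and $\rho<1$ from Proposition C.1, and put $\lambda=\rho^{-1/4}$. The next lemma shows that the fit has uniform error $t_*$, and that its averages are much more accurate.

**Lemma III.4.** There are $K$ and a neighbourhood of $\theta^0$ such that the following holds for all $\theta$ in it and all large $N$. On an event $\mathcal G$ of probability at least $1-2N^{-2}$,
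$$\|a^{(0)}-z\|\le Ct_* .$$
For each fixed step function $\phi$ on $J_k$ with dyadic jump points,
$$\mathrm E\Big[1_{\mathcal G}\Big(\int\phi\,\big(a^{(0)}-\Pi_{\ell_0}z\big)_k\,dv\Big)^2\Big]\le C\Big(\frac{\log N}N\Big)^{2\gamma}.$$

**Proof** Until $K$ is fixed, the constants do not depend on $K$. Let $T=\mathrm{Id}-\eta H$ and $\bar e_m=a^{(m)}-\Pi_{\ell_m}z$. Let $\zeta_m$ be $-\eta D_m(a^{(m)})$ minus its conditional mean given the earlier steps. Define $\mathsf r_m$ by
$$\bar e_{m-1}=T\bar e_m+\zeta_m+\mathsf r_m .\tag{10}$$

Call step $m$ *good* if $\|\bar e_m\|\le t_m/(2d)$. For large $K$, Proposition B.1(ii) and (9) then give $\|a^{(m)}-z\|\le t_m/d$. We apply Lemma III.3 to the first term in (2). In the second term we write
$$\Gamma_k(a^{(m)}-z^0)=\Gamma_k(\bar e_m)+\Gamma_k(\Pi_{\ell_m}z-\Pi_{\ell_0}z)$$
and apply Proposition B.1. For a good step, we obtain
$$\|\mathsf r_m\|\le C\Big(t_m\ell_m+\frac{t_m^2}{\ell_m}+\omega(t_m)+\big(\ell_m^r+\omega(\ell_m)\big)1\{\ell_m>\ell_0\}\Big)\le CK^{-1/3}t_m.\tag{11}$$
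The last term in the bracket also covers the change of projection from step $m$ to step $m-1$.

In a good step, each coefficient of $D_m$ is an average of $N_m$ independent terms. These are bounded by $Ct_m^{-\alpha}/\ell_m$, and they are nonzero with probability at most $C\ell_mt_m^{1+\alpha}$. By (8),
$$\frac{\log N}{N_m\ell_mt_m^{1+\alpha}}\le\frac{Cm^2}{K\lambda^m}\le\frac CK .$$
Bernstein's inequality and a union bound show that, with probability at least $1-N^{-2}$, every good step has $\|\zeta_m\|\le CK^{-1/2}t_m$. Let $\mathcal G$ be the intersection of this event with (7).

Since $t_M\ge1/(K\lambda)$, we can shrink the neighbourhood, depending on $K$, so that $\|\bar e_M\|\le CK^{-1/3}t_M$ for large $N$. Suppose that $\mathcal G$ holds and all steps $n>m$ are good. Then (10) and $\|T^n\|\le C\rho^n$ give
$$\|\bar e_m\|\le CK^{-1/3}\sum_{n\ge m}\rho^{n-m}t_n\le CK^{-1/3}t_m,$$
because $\rho\lambda<1$. Fix $K$ so large that the right side is at most $t_m/(2d)$. By induction all steps are good on $\mathcal G$, and the first claim follows.

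For the second claim, Proposition B.1(i) shows that the integral differs from $\langle\phi,\bar e_0\rangle$ by $\mathcal O(t_*^2/\ell_*)=\mathcal O(t_*\ell_*)$. Since $T$ is self-adjoint,
$$\langle\phi,\bar e_0\rangle=\langle T^M\phi,\bar e_M\rangle+\sum_{m=1}^M\langle T^{m-1}\phi,\mathsf r_m\rangle+\sum_{m=1}^M\langle T^{m-1}\phi,\zeta_m\rangle.\tag{12}$$

If $t_m^{2/3}\le\ell_*$, then $\ell_m=\ell_0$, and (11) gives $\|\mathsf r_m\|\le C\lambda^{2m}(t_*\ell_*+\omega(t_*))$. For all other $m$, including $m=M$, we have $K\lambda^m>\ell_*^{-1/2}$ and hence $t_m\le C\lambda^{3m}t_*\ell_*$. As $\rho\lambda^3<1$, the first two terms of (12) are $\mathcal O(t_*\ell_*+\omega(t_*))$. By (8), this is $\mathcal O((\log N/N)^\gamma)$.

In the last sum, multiply each term by the indicator that its step is good. This changes nothing on $\mathcal G$. The operator $T$ depends only on the first half of the sample, so the terms become orthogonal martingale differences. The $m$-th term is a centred average of $N_m$ variables. These are bounded by $Ct_m^{-\alpha}\|\tilde\Pi_{\ell_m}T^{m-1}\phi\|\le C\rho^mt_m^{-\alpha}$, and they are nonzero with probability at most $Ct_m^{1+\alpha}$. The second moment of the sum is therefore at most
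$$C\sum_m\rho^{2m}m^2t_m^{1-\alpha}/N\le Ct_*^{1-\alpha}/N,$$
and (8) completes the proof. □

The projection $\Pi_{\ell_0}z$ still carries the error of the empirical margins, which is of order $N^{-1/2}$. However, all facets carry the same error, and it cancels when two facets are compared.

**Theorem III.5.** There is an estimator $\hat W$, depending only on the ranks, such that for all $N\ge2$
$$\sup_{\theta\in\Theta,\ g}\mathrm E_{\theta,g}\,\Delta(\hat W,W)^2\le C\Big(\frac{\log N}N\Big)^{2\gamma}.$$
It uses $\mathcal O(N\log N)$ real arithmetic operations. The constants depend only on $d,\alpha,L$.

**Proof** All estimated entries will be clipped to $[-L^4,L^4]$. So we may assume that $N$ is large, and events of probability $\mathcal O(N^{-2})$ are negligible.

*Step 1: two patches with two common coordinates.* Fix $\theta^0$, indices $j,k\ge2$, and $l\notin\{1,k\}$. The vector $b=W^0e_l$ has no zero entry. For small $\epsilon$, take the source vector $s$ with $s_1=-\operatorname{sign}b_1$, $s_j=(1-\epsilon)\operatorname{sign}b_j$ and all other entries zero. Then $s$ lies in the relative interior of a facet of source $1$, and $s+\epsilon b/|b_j|$ lies in the relative interior of a facet of source $j$.

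The images $x,x'$ of these points under $A^0$ differ only in coordinate $l$. This configuration persists when $x$ is moved slightly within its facet. No coordinate is constant on a facet, so we can make both points regular.

Take patches at $x$ and $x'$, and call their fits $a$ and $a'$. For $i\in\{1,k\}$, both patches contain a neighbourhood of $F^0_i(x_i)$ in coordinate $i$. Within it, let $\psi_i$ be the difference of the indicators of two disjoint dyadic intervals of equal length. Define
$$\hat W_{jk}=\frac{\int\psi_ka'_k\,dv}{\int\psi_1a'_1\,dv}\cdot\frac{\int\psi_1a_1\,dv}{\int\psi_ka_k\,dv}.\tag{13}$$
Set the entries of the first row and the first column equal to one.

*Step 2: cancellation.* Put $\mathsf m_i=\int\psi_i\,\Pi_{\ell_0}Q_i\,dv$. The projection acts cell by cell, so $\mathsf m_i$ is the same for both patches. It equals $\int\psi_iQ_i\,dv+o(1)$, which is bounded away from zero because $Q_i$ is strictly increasing.

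For a patch on the facet $(j,\sigma)$, the identity $\int\psi_i\,dv=0$ gives
$$\int\psi_i\,(\Pi_{\ell_0}z)_i\,dv=-\mu\sigma w_{ji}\,\mathsf m_i .$$
Replace the two fits in (13) by the projections of their targets. Then $\mathsf m_1$, $\mathsf m_k$ and both factors $\mu\sigma$ cancel, and the result is exactly $[W]_{jk}$. On the events of Lemma III.4, the denominators in (13) stay away from zero. That lemma therefore gives the asserted risk bound on a neighbourhood $\mathcal U(\theta^0)$ of $\theta^0$.

*Step 3: choosing the reference model.* Measure the distance between copulas by the supremum distance of their distribution functions. The copula is continuous in $\theta$. By Proposition A.2 and compactness, there is $\epsilon(\theta^0)>0$ with the following property. Every $\theta$ whose copula is within $3\epsilon(\theta^0)$ of that of $\theta^0$ lies in $\mathcal U(\theta^0)$, after its sources are permuted and their signs changed. These operations affect neither the data nor the loss.

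Cover $\Theta$ by finitely many copula balls with centres $\theta^i$ and radii $\epsilon_i=\epsilon(\theta^i)$. Copulas are Lipschitz. Hence the empirical copula on a fixed finite grid estimates the true copula within $\min_i\epsilon_i$, except with probability $Ce^{-cN}$.

Choose the first $\theta^i$ whose copula is within $2\epsilon_i$ of this estimate, or $\theta^1$ if there is none, and use its estimator. Outside the exceptional event, the chosen centre is within $3\epsilon_i$ of the truth. The squared loss is then at most the sum of the squared losses over all such centres, and each of these obeys the bound.

The number of patches does not depend on $N$. After sorting, each observation changes a bounded number of coefficients. Each of the $\mathcal O(\log N)$ steps needs $\mathcal O(1/\ell_*)$ further operations. □

For $\alpha=0$, the same fits recover the individual source values. They do so more accurately than the order $N^{-1/2}$ to which the empirical margins are known.

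**Corollary III.6.** Let $\alpha=0$ and $\epsilon>0$. There are rank based estimates $\hat S_{ij}$ with the following property, uniformly in $\theta$ and $g$. With probability $1-\mathcal O(N^{-2})$, there are a permutation $\pi$ and numbers $\mu_j,c_j$ with $\frac12\le|\mu_j|\le2$ such that
$$|\hat S_{ij}-\mu_jS_{i\pi(j)}-c_j|\le C(\log N/N)^{2/3}$$
for all $j$ and all observations with $\|X_i\|_\infty\le1-\epsilon$.

**Proof** By Step 3 above, it suffices to work near one $\theta^0$. Choose a patch on one facet of each source. Choose a compact interval in $(-1,1)$ whose interior contains $[-1+\epsilon,1-\epsilon]$ and all coordinates of the centres of these patches.

For $\alpha=0$, every relative interior point of a facet is regular. By the first part of the proof of Proposition A.2, finitely many further patches cover the chosen interval in each coordinate, with overlaps. By Lemma III.4, each fit is within $Ct_*$ of an affine image of $Q_k$ whose slope is bounded away from $0$ and $\infty$.

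Align two overlapping fits by the affine map that makes them agree at two fixed points of the overlap. The error remains $\mathcal O(t_*)$. In this way the fit $a$ for source $j$ extends to the whole interval. Then $\sum_ka_k(R_{ik})=\mu(1-\sigma S_{ij})+\mathcal O(t_*)$, and we take this sum as $\hat S_{ij}$. □

Finally, the condition $d\ge3$ cannot be dropped.

**Proposition III.7.** Let $d=2$, let the sources be uniform, and let
$$A=\frac1{1+b}\begin{pmatrix}b&1\\1&b\end{pmatrix},$$
where $b$ ranges over an interval in $(1,\infty)$ with nonempty interior. The minimax squared error over $b$ and $g$ is at least $c/N$.

**Proof** We may take the sources on $[0,1]$. The support of $X$ then lies between the graphs of $\varphi(x)=\min(bx,\,1-(1-x)/b)$ and of $\varphi^{-1}$.

The points $x_n=\varphi^n(1/(1+b))$, $n\in\mathbb Z$, cut $(0,1)$ into intervals $[x_n,x_{n+1})$ of length proportional to $b^{-|n|}$. The map $\varphi$ sends each interval affinely onto the next. Let $g_1=g_2$ send $[x_n,x_{n+1})$ affinely onto $[n,n+1)$.

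Then $Y$ has the fixed support $\{|y_1-y_2|\le1\}$, with density proportional to $b^{-|\lfloor y_1\rfloor|-|\lfloor y_2\rfloor|}$. This is a regular exponential family. Since $[W]_{22}=b^2$, the two-point bound at distance $cN^{-1/2}$ proves the claim. □

## IV. Conclusion

For three or more bounded sources, the minimax squared error of ICA with unknown margins is $N^{-(5-\alpha)/(3+\alpha)}$ up to a logarithmic factor. The geometric approach thus beats the regular rate even under arbitrary monotone distortions. Removing the margins nevertheless changes the exponent: for uniform sources, no procedure based on the ranks of the mixed channels reaches the order $N^{-2+2\beta}$ with $\beta<1/6$. This does not contradict [2], which treats unmixed input. Nor does it restrict algorithms that recombine undistorted channels and rank them again.

The logarithmic gap remains open, as do adaptation to $\alpha$ and the case of matrices with zero entries. Our list of reference models comes from a compactness argument. The constants are therefore not explicit, and we make no claim about their growth in $d$.

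## Appendix

### A. Margins and identifiability

**Proposition A.1.** The density $p_k$ of the $k$-th channel is Lipschitz and positive on $(-1,1)$. It depends continuously on $\theta$ in the supremum norm. On compact subsets of $(-1,1)\setminus E_k$ it has $r-1$ bounded weak derivatives, locally uniformly in $\theta$. Hence $Q_k$ has $r$ bounded weak derivatives on the corresponding sets.

**Proof** The density $p_k$ is a convolution of $d$ rescaled source densities. These are bounded, of bounded variation, positive inside their supports, and continuous in $\theta$ as elements of $L^2$. This gives the first two assertions. It also gives the third for $\alpha=0$, where $r=2$.

For $\alpha>0$, split each $f_j$ into a part with $r$ bounded derivatives on $\mathbb R$ and a part supported within $\epsilon$ of $\pm1$. Every term of the convolution that contains a part of the first kind has $r$ bounded derivatives. The remaining term is supported within $\epsilon$ of $E_k$. □

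The next argument is the facet straightening idea of [7] [8], in the form needed here.

**Proposition A.2.** Two elements of $\Theta$ with the same copula differ only by a permutation of the sources and by sign changes.

**Proof** For each $k$, some $j$ has $|A_{kj}|<1/2$. The relative interiors of the two facets of source $j$ project in coordinate $k$ onto $(2|A_{kj}|-1,1)$ and $(-1,1-2|A_{kj}|)$. These two intervals cover $(-1,1)$.

Let $\theta$ and $\tilde\theta$ have the same copula, and put $h_k=\tilde Q_k\circ F_k$. Then $h=(h_1,\dots,h_d)$ is a $C^1$ diffeomorphism of $(-1,1)^d$ that carries one law to the other. It preserves the boundary points whose tangent cone is a half-space. So it maps the relative interior of each facet into a facet.

Comparing normals shows that $h_k'(x_k)/h_l'(x_l)$ is constant on each facet. Since $d\ge3$ and $W$ has no zero entry, we can vary $x_k$ within a facet while keeping $x_l$ fixed. Hence $h_k'$ is locally constant on $(-1,1)$, and $h_k$ is the identity.

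The two laws of $X$ therefore coincide. Their common support determines the rows of $W$ up to order and sign, and $S=WX$ then determines the densities. □

### B. Piecewise polynomials in the empirical ranks

**Proposition B.1.** Assume (7), let $\ell\ge\ell_*/2$, and let $N$ be large. Let the functions $z_k$ have $r$ bounded derivatives.

(i) We have $\|\Pi_\ell\|\le C$ and $\|\tilde\Pi_\ell-\Pi_\ell\|\le C\omega(\ell)/\ell$. If $a\in V_\ell$, and $\phi$ is bounded and constant on the cells of $J_k$, then
$$\Big|\int\phi\,a_k\,dv-\langle\phi,a\rangle\Big|\le C\|a\|\,\omega(\ell)/\ell .$$

(ii) We have $\|z-\Pi_\ell z\|\le C(\ell^r+\omega(\ell))$.

(iii) Let $t_*\le t\le\ell$ and $\ell^r+\omega(\ell)\le Ct$. Let $e=a-z$, where $a\in V_\ell$ and $\|e\|\le t$. If $u,u'$ lie in one cell and $|u-u'|\le Ct$, then
$$|e_k(u)-e_k(u')|\le C\big(t\ell+t^2/\ell+\omega(t)\big).$$

**Proof** Consider the preimage of a dyadic cell $[v_0,v_0+\ell)$, and let $u_0$ be its left endpoint. By (7), it has length $\ell+\mathcal O(\omega(\ell))$, and on it
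$$G_k(u)-v_0=u-u_0+\mathcal O(\omega(\ell)).$$
The basis functions are bounded and have derivatives $\mathcal O(1/\ell)$. Their Gram matrix on the cell, divided by $\ell$, is therefore $\mathrm{Id}+\mathcal O(\omega(\ell)/\ell)$. Since $\omega(\ell)/\ell\to0$, this proves (i). It also shows that the coefficients of any $a\in V_\ell$ are $\mathcal O(\|a\|)$.

Let $P$ be the Taylor polynomial of $z_k$ at $u_0$, of degree $r-1$. Put
$$\tilde z(u)=P\big(u_0+G_k(u)-G_k(u_0)\big).$$
This is a polynomial in $G_k(u)$, and $|\tilde z-z_k|\le C(\ell^r+\omega(\ell))$ on the cell. Together with (i), this proves (ii).

For (iii), note that $P'$ and $z_k'$ both equal $z_k'(u_0)+\mathcal O(\ell)$ at all points involved. By (7), the increment of $\tilde z-z_k$ between $u$ and $u'$ is thus $\mathcal O(t\ell+\omega(t))$. The polynomial $a_k-\tilde z$ has coefficients $\mathcal O(t)$, and so it has derivative $\mathcal O(t/\ell)$. Since $|G_k(u)-G_k(u')|\le Ct$, its increment is $\mathcal O(t^2/\ell)$. □

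### C. The operator of a facet

The passage from $L^2$ to the supremum norm below follows the theory of additive regression [16].

**Proposition C.1.** (i) We have $\|H_0\|\le C$ and $\|\Pi_\ell H_0-H_0\Pi_\ell\|\le C\ell$.

(ii) There are $\eta>0$ and $\rho\in(0,1)$, depending only on $\theta^0$ and the patch, such that $\|(\mathrm{Id}-\eta H)^n\|\le C\rho^n$ for all $n$.

**Proof** Use the variables $\xi_k=z_k(u_k)$. Each ranges over an interval whose endpoints are within $\tau/10$ of $\pm\tau$. In these variables, $\nu$ is Lebesgue measure on the part of $\{\sum_k\xi_k=0\}$ inside the box, multiplied by a Lipschitz weight that lies between two positive constants.

Call $[-0.9\tau,0.9\tau]$ the *core*. For each value of $\xi_k$, the points of the hyperplane whose other coordinates lie in the core have $(d-2)$-dimensional volume at least $c$. This holds because $0.9(d-1)>1.1$.

Since $d\ge3$, the one- and two-dimensional marginals of $\nu$ have bounded densities $\nu_k\ge c$ and $\nu_{kl}$. Thus $H_0=\mathsf M+\mathsf R$, where
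$$(\mathsf Me)_k=\nu_ke_k,\qquad(\mathsf Re)_k(u)=\sum_{l\ne k}\int\nu_{kl}(u,u')\,e_l(u')\,du' .$$
In particular, $\|H_0\|\le C$.

(i) For $d\ge4$, the density $\nu_{kl}$ is Lipschitz. For $d=3$, it is Lipschitz apart from jumps along two curves $\xi_k+\xi_l=\text{const}$. In both cases, for each cell in coordinate $k$, the oscillation of $\nu_{kl}$ is $\mathcal O(\ell)$ on its product with all but $\mathcal O(1)$ cells in coordinate $l$.

It follows that $\nu_k$ oscillates by $\mathcal O(\ell)$ on each cell, and $\mathsf Re$ oscillates by $\mathcal O(\ell\|e\|)$. Hence $\|\Pi_\ell\mathsf M-\mathsf M\Pi_\ell\|\le C\ell$ and $\|\Pi_\ell\mathsf R-\mathsf R\|\le C\ell$. The function $e-\Pi_\ell e$ integrates to zero on each cell, so also $\|\mathsf R-\mathsf R\Pi_\ell\|\le C\ell$. These three bounds prove (i).

(ii) First consider the form $\int(\sum_ke_k)^2$ with unit weight and with all coordinates restricted to the core. It depends only on $d$ and $\tau$. Its operator is a multiplication operator bounded below plus a compact operator. So the form is at least $c$ times the squared $L^2$-distance of $e$ from its null space.

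To find the null space, differentiate $\sum_ke_k(\xi_k)=0$, in the sense of distributions, by $\partial_k-\partial_l$ and then by $\partial_k-\partial_{l'}$, where $k,l,l'$ are distinct. This gives $e_k''=0$. The null space therefore consists of the tuples $\mathsf n_k=\mu\xi_k+c_k$ with $\sum_kc_k=0$.

Given $e$, we can thus choose such an $\mathsf n$ for which $e'=e-\mathsf n$ has squared $L^2$-norm at most $C\langle e,H_0e\rangle$ on the core. Integrate the inequality
$$e_k'^{\,2}\le2\Big(\sum_le'_l\Big)^2+2\Big(\sum_{l\ne k}e'_l\Big)^2$$
over the points whose coordinates other than $k$ lie in the core. This extends the bound to the full intervals: $\|e'\|_2^2\le C\langle e,H_0e\rangle$.

The functionals $\langle\phi_k,\cdot\rangle$ determine $\mu$ and the $c_k$ with uniformly bounded inverse, by the choice of the $\phi_k$ and by (7). So $\|\mathsf n\|_2^2\le C\sum_k\langle\phi_k,\mathsf n\rangle^2$. Combining the two bounds gives $\langle e,He\rangle\ge c\|e\|_2^2$.

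For small $\eta$, the operator $T=\mathrm{Id}-\eta H$ is therefore a strict contraction in $L^2$, and $\mathrm{Id}-\eta\mathsf M$ is a strict contraction in the supremum norm. The operator $H-\mathsf M$ is bounded from $L^2$ to $L^\infty$. The identity
$$T^n=(\mathrm{Id}-\eta\mathsf M)^n-\eta\sum_{i<n}(\mathrm{Id}-\eta\mathsf M)^{n-1-i}(H-\mathsf M)\,T^i$$
now gives $\|T^n\|\le C(n+1)\rho_0^n$ for some $\rho_0<1$. Any $\rho\in(\rho_0,1)$ satisfies (ii). □
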